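# A Fixed Ordering of Cauchy and Dai–Yang Steps with the Optimal Asymptotic Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric positive definite system $Ax=b$ with condition number $\kappa$, neither the Cauchy stepsize nor the Dai–Yang stepsize $\|g_k\|_2/\|Ag_k\|_2$ gives a worst-case convergence factor below $\frac{\kappa-1}{\kappa+1}$. Dai and Yang proposed to alternate the two, and observed that this roughly halves the number of iterations. We determine how much can be gained asymptotically by changing the order of these two steps. We construct one deterministic ordering, independent of the problem, whose worst-case factor per iteration tends to $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ for every fixed $\kappa$. The worst case is taken over all dimensions, matrices and starting points, and no gradient method has a smaller limit. If the initial residual has components in both extreme eigenspaces, the inverse stepsizes are asymptotically arcsine distributed on the spectral interval, although the method never estimates this interval. The results are asymptotic in the number of iterations and assume exact arithmetic.

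**Key words:** linear system, gradient method, steepest descent method, Dai–Yang stepsize, arcsine law.

**Mathematics Subject Classification:** 65F10, 90C20.

## 1. Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite (SPD), with smallest eigenvalue $\lambda_1$ and largest eigenvalue $\lambda_n$. A gradient method for the system $Ax=b$ generates the points

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b. \tag{1.1}$$

We are concerned with the steepest descent stepsize of Cauchy and the stepsize of Dai and Yang [3],

$$\alpha_k^{S}=\frac{g_k^tg_k}{g_k^tAg_k},\qquad \alpha_k^{D}=\frac{\|g_k\|_2}{\|Ag_k\|_2}. \tag{1.2}$$

We call the corresponding iterations S steps and D steps. Since $0<\alpha_k^D\le\alpha_k^S$, both decrease $\|g_k\|_{A^{-1}}$.

Dai and Yang proved that, if only D steps are taken and $g_1$ has components in both extreme eigenspaces, then $\alpha_k$ tends to the best constant stepsize $2/(\lambda_1+\lambda_n)$. The resulting convergence factor is $(\kappa-1)/(\kappa+1)$, where $\kappa=\lambda_n/\lambda_1$. This is also the worst case of steepest descent. As an improvement, they suggested the ordering SDSD$\cdots$, which reduced the iteration count from 7904 to 3921 in one of their tests.

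We ask how far this idea can be taken. Every infinite word in the letters S and D defines a method. Its worst-case performance is

$$R_k(\kappa)=\sup\frac{\|g_{k+1}\|_2}{\|g_1\|_2}, \tag{1.3}$$

where the supremum is over all $n$, all SPD matrices with condition number at most $\kappa$, and all $g_1\neq0$. A classical argument, recalled in Section 3, shows that every method of the form (1.1) satisfies

$$R_k(\kappa)\ge\sigma^k,\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.4}$$

We will show that a single word attains the factor $\sigma$ for all $\kappa$. For an integer $T\ge2$, let $\ell=\ell(T)$ be the largest integer with $2^{3^\ell}\le T$. Let $\mathcal V_\ell$ be the set of the $2^\ell$ words formed from $\ell$ factors, each equal to D or DS. Our word, read from left to right, is

$$\prod_{T=2}^{\infty}\Big(\prod_{v\in\mathcal V_{\ell(T)}}\mathrm D^{T}\,v\,\mathrm S^{2T^2}\Big)^{T^6}. \tag{1.5}$$

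Products and powers denote concatenation, and $\mathcal V_\ell$ may be listed in any order. The D steps have density zero, so almost every iteration is an exact line search.

The factor $\sigma$ has been reached before by other gradient methods. Young [10] used the zeros of Chebyshev polynomials as inverse stepsizes. The work closest to ours is that of Pronzato and Zhigljavsky [9] and of Zhigljavsky, Pronzato and Bukina [11], who generate inverse stepsizes with the arcsine distribution. Random versions are studied in [7, 2]. These methods place the inverse stepsizes on a spectral interval that is known or estimated, and their steps may increase the error. Chebyshev-type schedules also appear in recent work on unknown smoothness constants [12]. Cyclic steepest descent converges superlinearly from almost every starting point when its cycle is longer than half the number of distinct eigenvalues [5], but this does not bound (1.3).

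Among monotone methods, Gonzaga and Schneider [4] observed large gains from occasional short steps. Pronzato, Wynn and Zhigljavsky [8] observed gains from switching between steepest descent and the optimum 2-gradient method. Huang, Dai, Liu and Zhang [6] combined D steps with short steps and proved R-linear convergence. To our knowledge, no ordering of the stepsizes (1.2) was known to improve on the linear dependence on $\kappa$.

The construction rests on an exact property of the D step. In two dimensions, a fair choice between D and DS preserves the arcsine distribution of the Rayleigh quotient, whatever the condition number. Section 2 proves this and carries it over to arbitrary problems. Section 3 gives the lower bounds, and Section 4 discusses the scope of the result.

## 2. Theoretical Analysis

This section is devoted to the following theorem.

**Theorem 2.1** *Let the stepsizes in (1.1) be chosen from (1.2) according to the word (1.5).*

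*(i) For every $\kappa>1$,*
$$\lim_{k\to\infty}R_k(\kappa)^{1/k}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*(ii) Suppose that $\lambda_1<\lambda_n$ and that $g_1$ has nonzero components in the eigenspaces of $\lambda_1$ and $\lambda_n$. Then, for every continuous function $\Phi$,*
$$\lim_{k\to\infty}\frac1k\sum_{j=1}^k\Phi(\alpha_j^{-1})=\frac1\pi\int_0^\pi\Phi\Big(\frac{\lambda_n+\lambda_1}{2}+\frac{\lambda_n-\lambda_1}{2}\cos\phi\Big)\,d\phi .$$

Following Akaike [1], we work with probability measures. Let $\mu_k$ give each eigenvalue the squared norm of the projection of $g_k/\|g_k\|_2$ onto its eigenspace. Write $m_k$ and $\beta_k$ for the mean and variance of $\mu_k$, and put $\gamma_k=1/\alpha_k$. Then

$$d\mu_{k+1}=\frac{(\lambda-\gamma_k)^2}{Z_k}\,d\mu_k,\qquad \frac{\|g_{k+1}\|_2}{\|g_k\|_2}=\frac{\sqrt{Z_k}}{\gamma_k},\qquad Z_k=\int(\lambda-\gamma_k)^2d\mu_k . \tag{2.1}$$

If $\mu_1$ is a point mass, the first step solves the system, so we exclude this case. Then $\gamma_k$ always lies strictly between the extreme points of the support, and $\beta_k>0$. The method is invariant under scaling of $A$.

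When discussing one step, we drop the index $k$ and mark the next state by a prime. Define

$$\Delta=\sqrt{m^2+\beta}-m,\qquad s=\sqrt{m^2+\beta}+m,\qquad 2\tau=m+\frac1\beta\int\lambda(\lambda-m)^2d\mu .$$

Thus $\beta=\Delta s$, and $\tau$ lies in the convex hull of the support. The monic quadratic orthogonal to all linear polynomials in $L^2(\mu)$ is

$$q(\lambda)=(\lambda-m)(\lambda+m-2\tau)-\beta .$$

The following table gives $\gamma$ and $Z$, and defines a number $r$ and a positive affine function $w$. In both cases $\beta\le Z\le2\beta$.

| step | $\gamma$ | $Z$ | $r$ | $w(\lambda)$ |
|---|---|---|---|---|
| S | $m$ | $\beta$ | $1$ | $1$ |
| D | $\sqrt{m^2+\beta}$ | $2\gamma\Delta$ | $\tau/\gamma$ | $(\lambda+\gamma)/s$ |

A *D-run* is a maximal string of consecutive D steps. In the first lemma, the monotonicity of $\beta$ is due to Akaike [1], and that of $\Delta$ is Lemma 2.3 of [3].

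**Lemma 2.2** *(a) In an S step, $m'=2\tau-m$ and $\beta'=\beta+\beta^{-1}\int q^2d\mu$.*

*(b) In a D step, $\Delta'\ge\Delta$ and $r=(\gamma+m')/(\gamma+m)$.*

*(c) Let $y(\lambda)=-\lambda^2+2c\lambda+\mathrm{const}$ and $Y=\int y\,d\mu$. In either step,*
$$y+q=Y+2(c-\tau)(\lambda-m),\qquad \int(\lambda-m)\,y\,d\mu=2(c-\tau)\beta, \tag{2.2}$$
$$\frac{y(\gamma)}{Z}=r+\frac1Z\int yw\,d\mu . \tag{2.3}$$

*(d) Let the condition number be at most $\kappa$. Then $r$, and $w$ on the support, lie in $[1/\kappa,\kappa]$. Along any string of consecutive D steps, $\beta$ decreases by at most a factor $\kappa$, and*
$$\sum\log r_k\ge-C+C^{-1}\sum(r_k-1)^2, \tag{2.4}$$
*where $C$ depends only on $\kappa$.*

**Proof** In an S step, the formula for $m'$ is the definition of $\tau$. Hence $(\lambda-m)(\lambda-m')=q+\beta$, and $\beta\beta'=\int(q+\beta)^2d\mu$. This gives (a).

The polynomial $y+q$ is linear, with slope $2(c-\tau)$ and mean $Y$. This and the orthogonality of $q$ give (2.2). Evaluating the first identity at $\gamma$ and using the second, we get $y(\gamma)=-q(\gamma)+\int yw\,d\mu$. Since $-q(\gamma)$ equals $\beta$ in an S step and $2\tau\Delta$ in a D step, (2.3) follows.

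In a D step we have $\int(\lambda^2-\gamma^2)d\mu=0$. By (2.2) with $c=0$,
$$Z(m'+\gamma)=\int(\lambda^2-\gamma^2)(\lambda-\gamma)\,d\mu=\int(\lambda^2-\gamma^2)(\lambda-m)\,d\mu=2\tau\beta ,$$
which is the formula for $r$. With $\hat\gamma=\sqrt{m'^2+\beta'}$, the Cauchy–Schwarz inequality gives
$$4\gamma\hat\gamma\Delta\Delta'=\int(\lambda-\gamma)^2(\lambda-\hat\gamma)^2d\mu\ge\Big(\int(\lambda-\gamma)(\lambda-\hat\gamma)\,d\mu\Big)^2=(\gamma+\hat\gamma)^2\Delta^2 .$$
Thus $\Delta'\ge\Delta$.

For (d), scale the spectrum into $[1,\kappa]$, so that $2\le s\le2\kappa$. The assertions about $r$, $w$ and $\beta=\Delta s$ follow from (b) and the definitions. Moreover,
$$\gamma+m'=\tfrac12(s+s')-\tfrac12(\Delta'-\Delta)\ge2 .$$
Consequently $|r-1|\le(|s'-s|+\Delta'-\Delta)/4$, and
$$\log r\ge\log\frac{s+s'}{2s}-\frac{\Delta'-\Delta}{4}\ge\frac12\log\frac{s'}{s}+\frac{(s'-s)^2}{32\kappa^2}-\frac{\Delta'-\Delta}{4}.$$
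The terms $\log(s'/s)$ telescope, and the nonnegative increments of $\Delta$ have sum at most $\kappa$. Summation gives (2.4). □

The next lemma will make our estimates independent of the starting point. For $K\ge2$, put
$$F_K(\mu)=\iint|\xi-\zeta|^K\,d\mu(\xi)\,d\mu(\zeta).$$
Since $F_2=2\beta$, the lemma extends Akaike's inequality to all these moments.

**Lemma 2.3** *In either step, $F_K(\mu')\ge r^2F_K(\mu)$. Hence, over a stretch of the iteration containing $N$ D-runs, $\log F_K$ decreases by at most $CN$, where $C$ depends on $\kappa$ but not on $K$.*

**Proof** Let $(\xi,\zeta)$ have the law $|\xi-\zeta|^Kd\mu\,d\mu/F_K(\mu)$, and set $\bar y(\lambda)=\mathbb E(\lambda-\xi)(\zeta-\lambda)$. By (2.1),
$$\frac{F_K(\mu')}{F_K(\mu)}=\frac{\mathbb E(\gamma-\xi)^2(\zeta-\gamma)^2}{Z^2}\ge\Big(\frac{\bar y(\gamma)}{Z}\Big)^2 .$$
In view of (2.3), it suffices to prove that
$$\iiint|\xi-\zeta|^K(\lambda-\xi)(\zeta-\lambda)\,w(\lambda)\,d\mu(\xi)\,d\mu(\zeta)\,d\mu(\lambda)\ge0 .$$
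We symmetrize, as in the proof of Schur's inequality. The integrand vanishes if two variables coincide. For points $z_1<z_2<z_3$, put $d_1=z_2-z_1$, $d_2=z_3-z_2$ and $d=d_1+d_2$. The sum of the integrand over the six permutations of these points is
$$2d_1d_2d\,\big[d^{K-1}w(z_2)-d_2^{K-1}w(z_1)-d_1^{K-1}w(z_3)\big].$$
This is nonnegative, because $w>0$ and $d\,w(z_2)=d_2w(z_1)+d_1w(z_3)$. The last assertion follows from (2.4). □

In the next three lemmas, the measures are supported in $[c-1,c+1]$, where $c$ belongs to a fixed compact subset of $(1,\infty)$. Constants may depend on this subset. We set
$$y(\lambda)=1-(\lambda-c)^2\in[0,1],\qquad Y=\int y\,d\mu,\qquad t=m-c,\qquad V=1-2c\Delta .$$
Direct calculation gives
$$\beta=1-t^2-Y,\qquad m^2+\beta=c^2+2ct+1-Y,\qquad V=\big(\sqrt{m^2+\beta}-c\big)^2+Y, \tag{2.5}$$
and (2.2) gives
$$|\tau-c|\le\chi:=\min\{1,Y/\beta\}. \tag{2.6}$$
Define two maps of $[-1,1]$ into itself by
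$$h_S(t)=-t,\qquad h_D(t)=-\frac{1+ct}{\sqrt{c^2+2ct+1}}.$$
By Lemma 2.2, $m'=2\tau-m$ in an S step and $m'=\tau(\gamma+m)/\gamma-\gamma$ in a D step. It follows from (2.1), (2.5) and (2.6) that, with the appropriate map $h$,
$$t'=h(t)+O(Y/\beta),\qquad Y'\le4Y/\beta. \tag{2.7}$$
In particular, these maps describe the two-dimensional case $Y=0$ exactly.

The map $h_D$ fixes $t_*=-1/(2c)$. For a word $v$, let $t_v$ be the image of $t_*$ under the maps prescribed by $v$, and put $\beta_v=1-t_v^2$. Let $\omega$ be the law of $\sin^2\phi$ when $\phi$ is uniform on $(0,\pi)$.

**Lemma 2.4** *There are numbers $\epsilon_\ell\to0$ such that, for every function $\Phi(\beta)$ on $(0,1]$ that is 1-Lipschitz in $\log\beta$,*
$$\Big|2^{-\ell}\sum_{v\in\mathcal V_\ell}\Phi(\beta_v)-\int\Phi\,d\omega\Big|\le\epsilon_\ell .$$

**Proof** Write $t=\cos\phi$, $\rho=1/c$ and $\psi=\arg(\rho+e^{i\phi})$. The factor D sends $\phi$ to $\pi-\psi$, and the factor DS sends $\phi$ to $\psi$. By the law of sines,
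$$\phi=\psi+\arcsin(\rho\sin\psi).$$
With $J=\sqrt{1-\rho^2\sin^2\psi}$, this yields
$$\frac{d\phi}{d\psi}=1+\frac{\rho\cos\psi}{J},\qquad \frac{\sin\phi}{\sin\psi}=J+\rho\cos\psi . \tag{2.8}$$
The term $\rho\cos\psi/J$ changes sign when $\psi$ is replaced by $\pi-\psi$. Therefore a fair choice between D and DS preserves the uniform law of $\phi$.

Now use the coordinate $u=\log\tan(\phi/2)$, for which $du=d\phi/\sin\phi$. By (2.8), both maps have derivative of modulus $J<1$ in this coordinate. Apply the same independent fair choices to the point $u_0$ corresponding to $t_*$ and to an independent point $\tilde u_0$ with the invariant law. The distance $d_j=|u_j-\tilde u_j|$ is nonincreasing. If $d_j\ge\delta$ and $|\tilde u_j|\le U$, it decreases by at least some $\theta(\delta,U)>0$, uniformly in $c$. Taking expectations and summing over $j<\ell$, we obtain
$$\mathbb P(d_\ell\ge\delta)\le\mathbb P(|\tilde u_0|>U)+\frac{\mathbb Ed_0}{\ell\,\theta(\delta,U)} .$$
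Since $d_\ell\le C+|\tilde u_0|$ and $\tilde u_0$ is integrable, $\mathbb Ed_\ell\to0$ uniformly in $c$. Finally, $\log\beta=-2\log\cosh u$ is 2-Lipschitz in $u$, so we may take $\epsilon_\ell=2\sup_c\mathbb Ed_\ell$. □

The following inequality limits the total departure from the two-dimensional case.

**Lemma 2.5** *Over any stretch of the iteration containing $N$ D-runs,*
$$\sum_k\log\frac{y(\gamma_k)}{Z_k}\ge-CN+C^{-1}\Big(\sum_kY_k+\sum_{\text{D steps}}V_k\Big).$$

**Proof** By (2.3), Lemma 2.2(d) and $Z\le2\beta$, every step satisfies $\log(y(\gamma)/Z)\ge\log r+\chi/C$. Also $Y\le\chi$. In a D step, $|\gamma-c|\le\gamma|r-1|+\chi$ by (2.6), and so $V\le C(r-1)^2+3\chi$ by (2.5). Now sum and apply (2.4). □

We need names for the parts of (1.5):

- A word $\mathrm D^Tv\,\mathrm S^{2T^2}$ is a *round*, and its last $2T^2$ steps form its *closing run*.
- The product of the rounds over $v\in\mathcal V_\ell$ is a *sweep*.
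- The $T^6$ sweeps with parameter $T$ form *stage* $T$.
- A *block* consists of $\ell$ consecutive sweeps of one stage.

A block has $W=\ell2^\ell$ rounds, at most $W\ell$ D-runs, and $L$ steps. As $T\to\infty$,
$$\ell\to\infty,\qquad W\ell^2=o(\log T),\qquad L\sim2WT^2=T^{2+o(1)}. \tag{2.9}$$

The main difficulty is that interior eigencomponents can grow during a closing run and raise its variance above $\beta_v$. We show that this has a negligible effect.

**Lemma 2.6** *Fix $C_0>0$. Consider a block of stage $T$, with steps numbered $1,\dots,L$, such that*
$$\beta_1\ge e^{-C_0W},\qquad \sum_{k=1}^L\log\frac{y(\gamma_k)}{Z_k}\le C_0\log T. \tag{2.10}$$
*As $T\to\infty$, uniformly over such blocks, the empirical distribution of the numbers $\gamma_k-c$ tends weakly to the law of $\cos\phi$ with $\phi$ uniform on $(0,\pi)$, and*
$$\Big(\prod_{k=1}^L\frac{\sqrt{Z_k}}{\gamma_k}\Big)^{1/L}=\frac1{c+\sqrt{c^2-1}}+o(1). \tag{2.11}$$

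**Proof** It suffices to argue along an arbitrary sequence of such blocks with $T\to\infty$. We use the classical integrals
$$\int\log|\eta-\beta|\,d\omega(\beta)=-\log4\quad(0\le\eta\le1),\qquad \frac1\pi\int_0^\pi\log(c+\cos\phi)\,d\phi=\log\frac{c+\sqrt{c^2-1}}2 . \tag{2.12}$$
By Lemmas 2.2 and 2.5, throughout the block we have
$$\beta_k\ge e^{-CW\ell},\qquad \sum_kY_k+\sum_{\text{D steps}}V_k\le C\log T. \tag{2.13}$$

*Step 1: the state at the start of a closing run.* The quantity $V$ does not increase in a D step. After the first $T$ steps of any round, (2.13) therefore gives $V\le C(\log T)/T$. By (2.5), at that moment $Y\le T^{-1+o(1)}$ and $|t-t_*|\le T^{-1/2+o(1)}$.

The word $v$ has at most $2\ell$ letters, and $h_S,h_D$ are Lipschitz. By (2.7) and (2.13), these errors are amplified during $v$ by at most $e^{CW\ell^2}=T^{o(1)}$. Since $\beta=1-t^2-Y\ge T^{-o(1)}$, every closing run starts with
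$$Y\le T^{-1+o(1)},\qquad \log\beta=\log\beta_v+o(1). \tag{2.14}$$

Divide the closing runs into pairs of steps, and let $Q$ be the set of first indices of these pairs. For $j\in Q$, let $\bar\beta_j$ be the variance at the start of the closing run containing $j$. Thus $\bar\beta_j\le\beta_j\le1$. If $\Phi$ is Lipschitz in $\log\beta$, then Lemma 2.4 and (2.14) give
$$\sum_{j\in Q,\ j<k}\Phi(\bar\beta_j)=\frac k2\int\Phi\,d\omega+o(L),\qquad 1\le k\le L+1. \tag{2.15}$$
Here an incomplete sweep contributes $O(L/\ell)$, by Lemma 2.4 applied to $|\Phi|$. The error is uniform in $k$, and also in $\Phi$ as long as $|\Phi(1)|$ and the Lipschitz constant are bounded.

*Step 2: growth of the eigencomponents.* For $j\in Q$, the two steps multiply $\mu_j$ by $(q_j+\beta_j)^2/(\beta_j\beta_{j+1})$. By (2.2) and (2.6), $|q_j+y|\le5Y_j/\beta_j$. Hence
$$\frac{d\mu_{j+2}}{d\mu_j}\le\Big(\Big|1-\frac{y}{\beta_j}\Big|+\frac{5Y_j}{\beta_j^2}\Big)^2. \tag{2.16}$$
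For $0<\epsilon\le1$ and $0\le\eta\le1$, define
$$\Phi_\epsilon(\eta,\beta)=\log\big((1-\eta/\beta)^2+\epsilon^2\big),\qquad M(\epsilon)=\max_\eta\int\Phi_\epsilon(\eta,\beta)\,d\omega(\beta).$$
For fixed $\epsilon$, this function is Lipschitz in $\log\beta$, uniformly in $\eta$. Its integral is continuous in $\eta$ and, by (2.12), decreases to zero as $\epsilon\downarrow0$. By Dini's theorem, $M(\epsilon)\to0$.

The logarithm of the right side of (2.16) is at most $\Phi_\epsilon(y,\beta_j)+10Y_j/(\epsilon\beta_j^2)$. There are $O(WT)$ steps outside the closing runs, and each multiplies the measure by at most $4e^{CW\ell}$. Using (2.13) and (2.15), we find, for fixed $\epsilon$ and uniformly in $k\in Q$ and $\lambda$,
$$\log\frac{d\mu_k}{d\mu_1}\le\sum_{j\in Q,\ j<k}\big[\Phi_\epsilon(y,\beta_j)-\Phi_\epsilon(y,\bar\beta_j)\big]+M(\epsilon)L+o(L). \tag{2.17}$$

*Step 3: the variance seldom rises appreciably.* Call $z\in(0,1]$ *admissible* if
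$$\sum_{j\in Q,\ \bar\beta_j\ge z}(\beta_j-\bar\beta_j)=o(L).$$
The number $1$ is admissible. We show that if $z$ is admissible, then so is $z'=2z/(2+z)$. Since $1/z'=1/z+1/2$, it will follow that every $z\in(0,1]$ is admissible. In this step, constants may depend on $z$.

Choose $\eta_0$ with $2z/(1+z)<\eta_0<2z'$, and put
$$\theta=\tfrac12\eta_0\big(\eta_0(1+z)-2z\big)>0 .$$
If $\eta_0\le\eta\le1$, $\bar\beta<z$ and $\bar\beta\le\beta\le1$, then
$$\Big(1-\frac\eta{\bar\beta}\Big)^2-\Big(1-\frac\eta\beta\Big)^2=\eta\,\frac{\beta-\bar\beta}{\beta\bar\beta}\Big(\frac\eta{\bar\beta}+\frac\eta\beta-2\Big)\ge\frac{2\theta(\beta-\bar\beta)}{\bar\beta^2}.$$
As $(1-\eta/\bar\beta)^2+\epsilon^2\le2/\bar\beta^2$, we deduce that
$$\Phi_\epsilon(\eta,\beta)-\Phi_\epsilon(\eta,\bar\beta)\le-\theta(\beta-\bar\beta).$$
The terms of (2.17) with $\bar\beta_j\ge z$ have total size $o(L)$, because $z$ is admissible. Writing $\Sigma_k=\sum_{j\in Q,\,j<k}(\beta_j-\bar\beta_j)$, we obtain
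$$\mu_k\{y\ge\eta_0\}\le\exp\big(-\theta\Sigma_k+M(\epsilon)L+o(L)\big),\qquad k\in Q.$$
Fix $\delta>0$, and choose $\epsilon$ with $M(\epsilon)\le\theta\delta/4$. For large $T$,
$$\mu_k\{y\ge\eta_0\}\le e^{-\theta\delta L/2}\qquad\text{whenever }k\in Q\text{ and }\Sigma_k\ge\delta L. \tag{2.18}$$

Now consider a closing run that starts with $\beta\ge z'$ and $\Sigma\ge\delta L$, and over which $\sum Y_k\le(\log T)/\sqrt W$. If $y<\eta_0$ and $z'\le\beta\le1$, then $(1-y/\beta)^2\le1-\theta'y$, where $\theta'=2-\eta_0/z'>0$. For $k\in Q$ in this run, (2.16) and (2.18) give
$$Y_{k+2}\le(1+CY_k)Y_k-\theta'\int y^2d\mu_k+Ce^{-\theta\delta L/2}. \tag{2.19}$$
The product of the factors $1+CY_k$ over the run is $T^{o(1)}$. Dropping the negative term and using (2.14), we get $Y_k\le T^{-1+o(1)}$ for these $k$. Summing (2.19) then shows that
$$\sum\int y^2d\mu_k\le T^{-1+o(1)} .$$
Since $d\mu_{k+1}\le(4/z')\,d\mu_k$, this bound extends to the sum over all steps of the run. The polynomial $q_k$ has the least $L^2(\mu_k)$ norm among monic quadratics, so $\int q_k^2d\mu_k\le\int y^2d\mu_k$. By Lemma 2.2(a), the variance rises by at most $T^{-1+o(1)}$ during the run.

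Such runs therefore contribute $o(L)$ to $\sum(\beta_j-\bar\beta_j)$. By (2.13), only $O(\sqrt W)$ runs violate the condition on $\sum Y_k$, and they contribute $O(\sqrt W\,T^2)=o(L)$. The runs that start with $\Sigma<\delta L$ form an initial segment and contribute at most $\delta L+T^2$. As $\delta$ is arbitrary, $z'$ is admissible.

*Step 4: conclusion.* For every $z\in(0,1)$, admissibility gives
$$\sum_{j\in Q}\log\frac{\beta_j}{\bar\beta_j}\le o(L)+\sum_{j\in Q,\ \bar\beta_j<z}\log\frac1{\bar\beta_j}\le o(L)+2\sum_{j\in Q}\max\Big\{0,\log\frac{\sqrt z}{\bar\beta_j}\Big\}.$$
Applying (2.15) and then letting $z\to0$, we see that the left side is $o(L)$. Hence (2.15) remains valid with $\beta_j$ in place of $\bar\beta_j$.

For $j\in Q$, relations (2.5) and (2.7) give
$$(\gamma_j-c)^2=1-\beta_j-Y_j,\qquad \gamma_{j+1}-c=-(\gamma_j-c)+O(Y_j/\beta_j).$$
Since $\sum Y_j/\beta_j=T^{o(1)}$, the limiting distribution of $\gamma_k-c$ is that of $\pm\sqrt{1-\beta}$, with a fair sign and $\beta$ distributed according to $\omega$. This is the law of $\cos\phi$.

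Finally, $\sum_{j\in Q}\log(\beta_{j+1}/\beta_j)\le CW^2\ell$, and the steps outside the closing runs contribute $O(W^2T\ell)=o(L)$ to $\sum\log Z_k$. Thus $L^{-1}\sum\log Z_k\to\int\log\beta\,d\omega$. Together with (2.12), this proves (2.11). □

We can now prove the theorem.

**Proof of Theorem 2.1.** Divide stage $T$ into *windows* of $\ell+1$ sweeps, ignoring at most $\ell$ sweeps at its end. Each window consists of one preliminary sweep followed by a block. We number the steps of that block $1,\dots,L$. The window has $(1+o(1))L$ steps.

(i) Scale the spectrum into $[1,\kappa]$. All estimates in this part depend only on $\kappa$. Put $K=T^5$. We distinguish three kinds of windows.

*Case 1: $\beta_1\le\sigma^{2W}$.* The $2T^2$ steps preceding the block are S steps with variance at most $\beta_1$. By (2.1), each multiplies $\|g\|_2$ by at most $\sigma^W$. Together they multiply it by at most $(\sigma+o(1))^L$.

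*Case 2: $\beta_1>\sigma^{2W}$ and $F_K(\mu_{L+1})\le TF_K(\mu_1)$.* By Lemma 2.2, $\beta_k\ge T^{-o(1)}$ throughout the block. We will find an interval to which Lemma 2.6 applies. Choose $a<a'$ in $[1,\kappa]$ to maximize
$$G=\mu_1[1,a]\;\mu_1[a',\kappa]\;(a'-a)^{K-2}.$$
By Fubini's theorem,
$$F_K(\mu_1)=2K(K-1)\iint_{1\le\xi<\zeta\le\kappa}\mu_1[1,\xi]\,\mu_1[\zeta,\kappa]\,(\zeta-\xi)^{K-2}d\xi\,d\zeta\le\kappa^2K^2G. \tag{2.20}$$
Put $\delta=T^{-5/2}$ and $I=[a_-,a_+]=[a-\delta,a'+\delta]\cap[1,\kappa]$. The maximality of $G$ implies that, for large $T$, the mass of $\mu_1$ outside $I$ is at most
$$2(1+\delta/\kappa)^{-(K-2)}\le2\exp\big(-T^{5/2}/(2\kappa)\big).$$

Let $\tilde\mu_1$ be $\mu_1$ conditioned on $I$, and run the same block from $\tilde\mu_1$. Both $\gamma$ and the measure $(\lambda-\gamma)^2d\mu$ are Lipschitz functions of $\mu$ in total variation. One step therefore multiplies the distance between the two orbits by at most $C/Z_k\le T$. Since $L=T^{2+o(1)}$, this distance stays below $e^{-T^2}$. In particular, the products $\prod\sqrt{Z_k}/\gamma_k$ of the two orbits agree up to a factor $1+o(1)$.

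Let $y_I(\lambda)=(\lambda-a_-)(a_+-\lambda)$. By (2.3), $y_I(\tilde\gamma_k)\ge\tilde Z_k/\kappa\ge T^{-o(1)}$. Thus $\tilde\gamma_k$ and $\gamma_k$ lie in $I$ at distance at least $T^{-o(1)}$ from its ends. It follows that $a<\gamma_k<a'$ and $a'-a\ge T^{-o(1)}$. Since $L\delta=T^{-1/2+o(1)}$, it also follows that
$$P:=\prod_{k=1}^L\frac{(\gamma_k-a)(a'-\gamma_k)}{Z_k}=(1+o(1))\prod_{k=1}^L\frac{y_I(\tilde\gamma_k)}{\tilde Z_k}. \tag{2.21}$$
By (2.1), the block multiplies $\mu[1,a]\,\mu[a',\kappa]$ by at least $P^2$. Hence
$$F_K(\mu_{L+1})\ge P^2G\,(a'-a)^2 .$$
Comparison with (2.20) and the assumption of this case gives $P\le T^6$ for large $T$.

If $|I|\le2\sigma$, then $\tilde\beta_k\le\sigma^2$. Every S step of the auxiliary orbit then has factor $\sqrt{\tilde Z_k}/\tilde\gamma_k\le\sigma$, and each of its $o(L)$ D steps has factor at most $\sqrt2$.

If $|I|>2\sigma$, rescale $I$ to have length 2. Its center $c$ lies in the compact interval $[\frac{\kappa+1}{\kappa-1},\frac\kappa\sigma]$. The ratios in (2.21) are unchanged by scaling, so the auxiliary orbit satisfies (2.10) with $C_0$ depending only on $\kappa$. Lemma 2.6 applies, and $(c+\sqrt{c^2-1})^{-1}\le\sigma$.

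In both situations, the block multiplies $\|g\|_2$ by at most $(\sigma+o(1))^L$.

*Case 3: $\beta_1>\sigma^{2W}$ and $F_K(\mu_{L+1})>TF_K(\mu_1)$.* At the start of the first such block of the stage, $F_K\ge F_2^{K/2}\ge\sigma^{WK}$. We always have $F_K\le\kappa^K$, and the stage contains at most $T^6W$ D-runs. By Lemma 2.3, the number of these windows is at most
$$\frac{CW(K+T^6)}{\log T}=o(T^6/\ell).$$
This is a vanishing fraction of the windows of the stage.

The norm $\|g\|_{A^{-1}}$ never increases, and it differs from $\|g\|_2$ by a factor of at most $\sqrt\kappa$. Hence stage $T$ reduces it by an average factor of at most $\sigma+o(1)$ per step. This stage has $(1+o(1))2^{\ell+1}T^8$ steps, while the earlier stages together have at least $2^\ell T^9/C$. An unfinished stage is therefore negligible, and $\limsup R_k(\kappa)^{1/k}\le\sigma$. The reverse inequality is (1.4).

(ii) Scale $A$ so that $\lambda_1=c-1$ and $\lambda_n=c+1$. The quantity
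$$\Lambda_k=\tfrac12\log\big(\mu_k\{\lambda_1\}\,\mu_k\{\lambda_n\}\big)$$
is finite and nonpositive, and its increments are $\log(y(\gamma_k)/Z_k)$. Call a window of stage $T$ *exceptional* if $\Lambda$ rises over it by more than $\log T$.

There are $O(T^7W)$ D-runs up to the end of stage $T$. By Lemma 2.5, the stages between $\sqrt T$ and $T$ contain $O(T^7W/\log T)$ exceptional windows. These have $O(T^9W^2/\log T)=o(2^\ell T^9)$ steps in all, and the stages before $\sqrt T$ are negligible. Thus the steps in exceptional windows have density zero.

In any other window, Lemma 2.5 gives $\sum_{\text{D steps}}V_k\le C\log T$. Hence $V=o(1)$ after the first $T$ steps of each round, and at those moments $\beta=s(1-V)/(2c)\ge1/C$. By Lemma 2.2, the block starts with $\beta_1\ge\kappa^{-\ell}/C$. Also, $\Lambda$ falls by at most $CW$ during the preliminary sweep, so it rises by at most $\log T+CW$ during the block. Both conditions (2.10) hold, and the assertion follows from Lemma 2.6. □

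## 3. Lower bounds

For completeness, we first give the classical example behind (1.4). Let $c=(\kappa+1)/(\kappa-1)$, and let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Take the eigenvalues $\nu_j=c+\cos(j\pi/k)$, $0\le j\le k$, and let $l_j$ be their Lagrange basis polynomials. The numbers $l_j(0)$ alternate in sign, so interpolating $\mathcal T_k(\lambda-c)$ gives $\sum_j|l_j(0)|=\mathcal T_k(c)$. Choose $\mu_1\{\nu_j\}=|l_j(0)|/\mathcal T_k(c)$.

Every gradient method has $g_{k+1}=p(A)g_1$, with $\deg p\le k$ and $p(0)=1$. By the Cauchy–Schwarz inequality,
$$1=\sum_jl_j(0)\,p(\nu_j)\le\mathcal T_k(c)\Big(\int p^2d\mu_1\Big)^{1/2}=\mathcal T_k(c)\,\frac{\|g_{k+1}\|_2}{\|g_1\|_2}.$$
Since $\mathcal T_k(c)\le\sigma^{-k}$, this proves (1.4).

Our second example concerns the alternating word of [3]. Dai and Yang state that it converges superlinearly in two dimensions. In three dimensions, it can already need a number of iterations proportional to $\kappa$.

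**Proposition 3.1** *Let $c>1$ and $A=\mathrm{diag}(c-1,c,c+1)$. There is a $g_1$ with three nonzero components for which the word SDSD$\cdots$ gives*
$$\|g_{2j+1}\|_2=(2c^2-1)^{-j}\|g_1\|_2,\qquad j\ge0 .$$

**Proof** The probability measures on the spectrum with mean $c-1/\sqrt2$ form a segment. On this segment $\gamma_1=c-1/\sqrt2$, and $\gamma_2$ is continuous. At one end, the mass at $c$ is zero, and then $\gamma_2>m_2=c+1/\sqrt2$. At the other end, the mass at $c+1$ is zero, and then $\gamma_2<c$. Hence $\gamma_2=c+1/\sqrt2$ at some interior point. For this point,
$$\Big(1-\frac\lambda{\gamma_1}\Big)\Big(1-\frac\lambda{\gamma_2}\Big)=\frac{2(\lambda-c)^2-1}{2c^2-1},$$
which has modulus $(2c^2-1)^{-1}$ at all three eigenvalues. Thus $\mu_3=\mu_1$, and the two steps repeat. □

For large $\kappa$, this two-step factor is $1-8/\kappa+O(\kappa^{-2})$, compared with $1-4/\kappa+O(\kappa^{-2})$ for D steps alone. The gain by a factor of two agrees with the experiment reported in [3].

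## 4. Some discussions

Theorem 2.1 and (1.4) identify the best asymptotic worst-case factor that can be obtained by combining the two stepsizes (1.2). For fixed $\kappa$, the word (1.5) reduces the residual by a factor $\varepsilon$ within
$$\big(\tfrac12+o(1)\big)\sqrt\kappa\,\log(1/\varepsilon)$$
iterations as $\varepsilon\to0$, uniformly in the dimension and the starting point. Part (ii) extends the optimal stepsize property of [3]. Used alone, the D step finds the best constant stepsize. Suitably ordered with the S step, it finds the limiting distribution of the Chebyshev stepsizes.

The mechanism is easiest to see in the limit $\kappa\to\infty$. The two maps in the proof of Lemma 2.4 then become $\phi\mapsto\phi/2$ and $\phi\mapsto\pi-\phi/2$, which in the variable $t=\cos\phi$ are the inverse branches of $\mathcal T_2$. Identity (2.8) shows that the invariance of the arcsine law survives exactly for finite $\kappa$.

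The word (1.5) was designed for the proof, and we make no claim about its practical efficiency. The term $o(1)$ above depends on $\kappa$, and our bound on it decays extremely slowly. In particular, we have not proved an $O(\sqrt\kappa)$ iteration bound at a fixed accuracy. It also remains open whether the simpler rule that follows each D step by an S step with probability $1/2$ is accelerated in every dimension.
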